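# ON LINEAR AND SUBLINEAR CONVERGENCE OF AN INERTIAL HYBRID PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the inertial hybrid gradient algorithm of Liu and Qin converges linearly. We take equal starting points, bounded inertia and step sizes in an admissible compact interval. On solvable unconstrained skew affine problems with closed range, convergence is linear from every starting point. For a monotone affine variational inequality on a polyhedron, with a unique solution and a non-scalar matrix, we obtain an exact criterion. Convergence is linear from all nearby points and for all admissible parameters if and only if the quadratic form of the matrix vanishes on the critical cone. Otherwise, suitable nearby points and parameters give an error of exact order $1/n$. For a linear program with a unique solution, every run either reaches the solution or has an error asymptotic to an explicit two-periodic multiple of $1/n$.

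**Keywords** Linear convergence, variational inequality problem, hybrid projection method, inertial method, critical cone.

**MSC(2010)** 65K15, 90C33, 47J20, 90C05.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subseteq H$ be nonempty, closed and convex, and let $F:H\to H$. The variational inequality problem asks for a point $y\in C$ with

$$\langle Fy,x-y\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$

We write $S$ for its solution set. The mapping $F$ is called

(i) monotone if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in H$;

(ii) pseudo-monotone on $C$ if $\langle Fy,x-y\rangle\ge0$ implies $\langle Fx,x-y\rangle\ge 0$ for $x,y\in C$;

(iii) skew affine if $Fx=Ax+b$, where $A$ is a bounded linear operator with $A^*=-A$.

Bilinear saddle point problems, among them matrix games and linear programs in primal-dual form, lead to skew affine mappings. We use $P_C$, $T_C$ and $N_C$ for the metric projection, the tangent cone and the normal cone, $K^\circ$ for the polar of a cone $K$, and $\operatorname{ri}$ for the relative interior. The notation $t_n\asymp 1/n$ means that $nt_n$ stays between two positive constants for large $n$.

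The extragradient method converges linearly when $F$ is monotone and affine and $C$ is a polyhedron [14]. To obtain strong convergence to the particular solution $P_Sx_0$, one often adds the hybrid step of Haugazeau [8]; see also [2, 13]. Given a half-space $C_n\supseteq S$, it reads

$$Q_n=\{w\in H:\langle x_0-x_n,w-x_n\rangle\le0\},\qquad x_{n+1}=P_{C_n\cap Q_n}x_0. \tag{1.2}$$

Nadezhkina and Takahashi [10] bound $C_n$ by the bisector between $x_n$ and an extragradient point. Liu and Qin [9] instead compute an inertial point $y_n$ and a projected point $z_n$, and take

$$C_n=\{w\in H:\langle x_n-z_n-\beta_nFy_n+\beta_nFz_n,\;w-z_n\rangle\le0\}. \tag{1.3}$$

They study strong convergence but give no rate. In their experiments on affine problems the method outperforms that of [10], and they credit the inertia.

The rates that we know of for (1.2) are sublinear. Under a linear regularity condition, Pang [11] bounded the gap in $\|x_n-x_0\|^2$ for Haugazeau's method by $O(1/n)$, and he showed that this order is attained for an intersection of two half-spaces. Alves, Navarro Caballero, Geremia and Marcavillaca [1] proved an $O(n^{-1/2})$ bound on the best residual of an inertial hybrid proximal method.

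The boundary of (1.3) passes through $z_n$, and it may pass through the solution itself. In this paper we ask when this feature produces a linear rate. Under assumptions (a)–(c) of Section 2, and with $x_1=x_0$, we prove the following.

1. Convergence is linear from every starting point if $C=H$ and $F$ is skew affine with closed range, however large the step sizes are. It is also linear from all points near a solution $z$ with $-Fz\in\operatorname{int}N_C(z)$ (Theorem 2.1).
2. Let $Fx=Ax+b$ be monotone, with $A$ not a multiple of the identity, let $C$ be a polyhedron, and let the solution be unique. Then linear convergence from all nearby points, for all admissible parameters, is equivalent to $\langle Aw,w\rangle=0$ on the critical cone (Theorems 2.2 and 2.3). No strict complementarity is assumed. The sufficiency part extends to non-unique solutions under a relative interior condition on $x_0$.
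3. On every unconstrained skew affine problem in $\mathbb R^k$ with invertible $A$, the method of [10] has error $\asymp1/n$ from every non-solution, for a suitable choice between two step sizes (Theorem 3.1). On this class the advantage of [9] therefore comes from its half-space and does not need inertia.
4. If $F$ is constant and $-Fz\in\operatorname{int}N_C(z)$, every run is either finite or follows an explicit $1/n$ law (Theorem 3.2). An example shows that the word "nearby" cannot be removed from item 2.

The slow runs in items 2 and 3 use varying step sizes. We do not determine the rate of those problems for constant parameters.

The mechanism has an analogue for conditional gradient methods. These converge linearly to an interior optimum [5, 7], but can be slow otherwise because weight placed on a wrong vertex is hard to remove [3]. Here the role of that weight is played by the slack of $Q_n$ at the solution.

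We shall use two known facts. The first is the Karush–Kuhn–Tucker theorem for two linear constraints.

**Lemma 1.1.** *Let $E=\{w:\langle v^i,w-p^i\rangle\le0,\ i=1,2\}$ and $x\in E$. Then $x=P_Ex_0$ if and only if $x_0-x=t_1v^1+t_2v^2$ for some $t_1,t_2\ge0$ with $t_i\langle v^i,x-p^i\rangle=0$, $i=1,2$.*

**Lemma 1.2** ([6, Theorem 4.1.1]). *Let $C\subseteq\mathbb R^k$ be a polyhedron, $z\in C$, $-p\in N_C(z)$, $K=T_C(z)\cap p^\perp$ and $\underline\beta>0$. There is $r_0>0$ such that*

$$P_C(z-\beta p+h)=z+P_Kh\quad\text{whenever }\|h\|\le r_0,\ \beta\ge\underline\beta .$$

The cited theorem is the case $\beta=\underline\beta$. The other cases follow because $z+P_Kh$ minimizes $\langle p,\cdot\rangle$ on $C$, so that $-p$ is normal to $C$ at this point.

## 2. The algorithm and its rate of convergence

We work under the following assumptions.

(a) $F$ is $L$-Lipschitz continuous on $H$ and pseudo-monotone on $C$. The number $\ell\in[0,L]$ satisfies $\langle Fx-Fy,x-y\rangle\le\ell\|x-y\|^2$ for all $x,y\in H$.

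(b) $S\ne\emptyset$. By the Minty lemma [4], $S$ is then closed and convex.

(c) A number $\alpha>0$ and an interval $J=[\underline\beta,\overline\beta]$ are fixed, with $0<\underline\beta<\overline\beta$ and $\tau:=1-\overline\beta\ell>0$. Parameters are *admissible* if $\alpha_n\in[0,\alpha]$ and $\beta_n\in J$ for all $n$.

The bound $\overline\beta=\min\{1,1/(2L^2)\}$ of [9] satisfies (c). For skew affine $F$ we take $\ell=0$, so $\overline\beta$ is arbitrary.

**Algorithm 2.1** (Liu and Qin [9]).

**Initialization:** Choose $x_0\in H$ and admissible parameters. Put $x_1=x_0$ and $n=1$.

**Step 1:** Compute

$$y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_n=P_C(x_n-\beta_nFy_n),\qquad v_n=x_n-z_n-\beta_n(Fy_n-Fz_n).$$

**Step 2:** Compute $x_{n+1}$ from (1.2) and (1.3), increase $n$ by one and return to Step 1.

**Remark 2.1.** In [9] the point $x_1$ is arbitrary, but then $Q_1$ need not contain $S$. The choice $x_1=x_0$ gives $Q_1=H$. We omit the stopping test, since the sequence is constant once it reaches $P_Sx_0$.

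We first consider any *hybrid sequence*, that is, any sequence generated by (1.2) with $x_1=x_0$ and

$$C_n=\{w:\langle v_n,w-p_n\rangle\le0\}\supseteq S .$$

Induction and the projection inequality give $S\subseteq Q_n$. Put

$$z=P_Sx_0,\quad a=x_0-z,\quad u_n=x_0-x_n,\quad e_n=\|x_n-z\|,\quad s_n=\|x_{n+1}-x_n\|,$$

so that $s_0=0$. The slacks of $Q_n$ and $C_n$ at $z$ are

$$\sigma_n=\langle u_n,x_n-z\rangle\ge0,\qquad \varepsilon_n=\langle v_n,p_n-z\rangle\ge0 .$$

We call $C_n$ *exact* if $\varepsilon_n=0$. Since $a=u_n+(x_n-z)$,

$$\langle a,x_n-z\rangle=e_n^2+\sigma_n,\qquad g_n:=\|a\|^2-\|u_n\|^2=e_n^2+2\sigma_n\le2\|a\|e_n. \tag{2.1}$$

**Lemma 2.1.** *For a hybrid sequence there are $\lambda_n,\mu_n\ge0$ such that*

$$u_{n+1}=\lambda_nu_n+\mu_nv_n,\qquad \sigma_{n+1}=\lambda_n\sigma_n+\mu_n\varepsilon_n, \tag{2.2}$$

$$|1-\lambda_n|\operatorname{dist}(u_n,\mathbb Rv_n)\le s_n, \tag{2.3}$$

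$$g_n-g_{n+1}\ge s_n^2 . \tag{2.4}$$

*If $\lambda_n>0$, then $\langle u_n,x_{n+1}-x_n\rangle=0$ and (2.4) is an equality. If $x_n\notin C_n$, then $\mu_n>0$ and $\langle v_n,x_{n+1}-p_n\rangle=0$.*

**Proof.** Lemma 1.1 gives the first identity in (2.2), together with

$$\lambda_n\langle u_n,x_{n+1}-x_n\rangle=\mu_n\langle v_n,x_{n+1}-p_n\rangle=0 .$$

Taking the inner product of that identity with $x_{n+1}-z$ gives the second one. Inequality (2.3) follows from $x_{n+1}-x_n=(1-\lambda_n)u_n-\mu_nv_n$. Next,

$$g_n-g_{n+1}=s_n^2-2\langle u_n,x_{n+1}-x_n\rangle,$$

and the inner product is nonpositive because $x_{n+1}\in Q_n$. Finally, if $\mu_n=0$, then $x_{n+1}=P_{Q_n}x_0=x_n$, so $x_n\in C_n$. □

In particular, $\|u_n\|$ is nondecreasing, $e_n\le\|a\|$ and $\sum s_n^2\le\|a\|^2$. The next result shows how the slack $\sigma_n$ separates two rates.

**Proposition 2.1.** *Suppose that a hybrid sequence satisfies, for some $M>0$,*

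$$e_n^2\le M(s_{n-1}^2+s_n^2),\quad n\ge1. \tag{2.5}$$

*(i) If every $C_n$ is exact, then*

$$e_{n+1}\le e_n\quad\text{and}\quad e_{n+1}^2\le\frac M{M+1}\,e_{n-1}^2,\quad n\ge1. \tag{2.6}$$

*(ii) If $\sigma_n>0$ for all large $n$ and $\liminf_n\operatorname{dist}(a,\mathbb Rv_n)>0$, then $e_n\asymp1/n$.*

**Proof.** (i) Since $\sigma_1=0$, (2.2) gives $\sigma_n=0$ for all $n$. Hence $e_{n+1}^2\le e_n^2-s_n^2$ for $n\ge0$, and

$$e_{n+1}^2\le e_{n-1}^2-e_n^2/M\le e_{n-1}^2-e_{n+1}^2/M .$$

(ii) All estimates below are for large $n$. By (2.5), $e_n\to0$, so $u_n\to a$ and $\operatorname{dist}(u_n,\mathbb Rv_n)\ge\delta$ for some $\delta>0$. From (2.2) and (2.3),

$$\lambda_n\ge1-s_n/\delta>0,\qquad \sigma_{n+1}\ge(1-s_n/\delta)\sigma_n .$$

Thus $\limsup\sigma_n/\sigma_{n+1}\le1$. By (2.1) and (2.4),

$$e_{n+1}^2\le e_n^2-s_n^2+\frac{2s_n\sigma_n}\delta\le e_n^2-\frac{s_n^2}2+\frac{2\sigma_n^2}{\delta^2}. \tag{2.7}$$

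Add (2.7) for $n-1$ and $n$, apply (2.5), and then use $e_n^2\ge e_{n+1}^2-2\sigma_n^2/\delta^2$. With $c=(2+1/M)/\delta^2$ this gives

$$\Big(1+\frac1{2M}\Big)e_{n+1}^2\le e_{n-1}^2+c(\sigma_{n-1}^2+\sigma_n^2).$$

Dividing by $\sigma_{n+1}^2$, we find $q<1$ such that

$$(e_{n+1}/\sigma_{n+1})^2\le q\,(e_{n-1}/\sigma_{n-1})^2+3c .$$

So $e_n\le R\sigma_n$ for some $R$, and (2.1) yields

$$\frac{g_n}{2\|a\|}\le e_n\le\frac R2g_n. \tag{2.8}$$

As $\lambda_n>0$, we have $g_n-g_{n+1}=s_n^2\le(e_n+e_{n+1})^2\le R^2g_n^2$. Since $g_n\to0$, it follows that $g_{n+1}/g_n\to1$. In the identity

$$\frac1{g_{n+1}}-\frac1{g_{n-1}}=\frac{s_{n-1}^2+s_n^2}{g_{n-1}g_{n+1}},$$

the numerator is at most $2R^2g_{n-1}^2$. By (2.5) and (2.8) it is at least $g_n^2/(4M\|a\|^2)$. The left side therefore stays between two positive constants. Hence $g_n\asymp1/n$, and (2.8) finishes the proof. □

To verify (2.5), we use the residual $D_n=x_n-P_C(x_n-\beta_nFx_n)$.

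**Lemma 2.2.** *Algorithm 2.1 generates a hybrid sequence with $p_n=z_n$, and*

$$\tau\|D_n\|\le(3+2\beta_nL)s_n+3\alpha\beta_nL\,s_{n-1}.$$

*Consequently, if $e_n\le c\|D_n\|$ for all $n$, then (2.5) holds with $M$ depending only on $c,\tau,\alpha,\overline\beta$ and $L$.*

**Proof.** For $w\in S$, the projection inequality and pseudo-monotonicity give, as in [9],

$$\langle x_n-\beta_nFy_n-z_n,z_n-w\rangle\ge0,\qquad\langle\beta_nFz_n,z_n-w\rangle\ge0 .$$

Their sum shows that $w\in C_n$.

Put $\rho=\|x_n-z_n\|$ and $t=\beta_n\|Fy_n-Fx_n\|\le\alpha\beta_nLs_{n-1}$. Then $\|D_n\|\le\rho+t$. Since $x_{n+1}\in C_n$,

$$\tau\rho^2-t\rho\le\langle v_n,x_n-z_n\rangle\le\|v_n\|s_n\le\big((1+\beta_nL)\rho+t\big)s_n .$$

Either $\tau\rho\le2t$, or this inequality gives $\tau\rho\le(3+2\beta_nL)s_n$. Both cases imply the claim, because $\tau\le1$. □

**Theorem 2.1.** *Let $\{x_n\}$ be generated by Algorithm 2.1.*

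*(i) Let $C=H$ and $Fx=Ax+b$, where $A^*=-A\ne0$ has closed range. Put $\gamma=\inf\{\|Aw\|:w\perp\ker A,\ \|w\|=1\}>0$. Then (2.6) holds for every $x_0\in H$, with*

$$M=\gamma^{-2}\big[(3/\underline\beta+2L)^2+9\alpha^2L^2\big].$$

*(ii) Let $z\in C$ and $-Fz\in\operatorname{int}N_C(z)$. Then $S=\{z\}$, and there are $r,M>0$ such that (2.6) holds whenever $\|x_0-z\|\le r$.*

**Proof.** (i) Here $v_n=\beta_nFz_n=\beta_nA(z_n-z)$, so $\varepsilon_n=0$. The vectors $v_n$ and $a$ are orthogonal to $\ker A$. By (2.2), so is $x_n-z=a-u_n$. Hence $\|D_n\|=\beta_n\|A(x_n-z)\|\ge\beta_n\gamma e_n$. Lemma 2.2 with $\tau=1$ and the Cauchy–Schwarz inequality give (2.5) with the stated $M$. Apply Proposition 2.1(i).

(ii) Let $N_C(z)$ contain the closed ball of radius $\rho>0$ about $-Fz$. Then

$$\langle Fz,w-z\rangle\ge\rho\|w-z\|,\quad w\in C. \tag{2.9}$$

Any $w\in S$ satisfies $\langle Fz,z-w\rangle\ge0$ by pseudo-monotonicity, so $S=\{z\}$. Moreover, $P_C(x-\beta Fy)=z$ whenever $\|x-z\|/\beta+L\|y-z\|\le\rho$. Take $r=\rho/(1/\underline\beta+(1+\alpha)L)$. Since $e_n\le\|a\|$ and $\|y_n-z\|\le(1+\alpha)\|a\|$, we get $z_n=z$ and $D_n=x_n-z$ for all $n$. Thus $\varepsilon_n=0$, and Lemma 2.2 and Proposition 2.1(i) apply. □

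In the rest of this section, $H=\mathbb R^k$, $C$ is a polyhedron and $Fx=Ax+b$ is monotone. Fix $z\in S$ and let

$$K=T_C(z)\cap(Fz)^\perp$$

be the critical cone.

**Definition 2.1.** The solution $z$ is *flat* if $\langle Aw,w\rangle=0$ for all $w\in K$.

Every solution of a skew affine problem is flat. Take $r_0$ from Lemma 1.2 with $p=Fz$, and put $r=r_0/(1+(1+\alpha)\overline\beta L)$. If $P_Sx_0=z$ and $\|a\|\le r$, then $h_n=x_n-z-\beta_nA(y_n-z)$ has norm at most $r_0$. Hence $z_n=z+P_Kh_n$, and Moreau's decomposition gives

$$v_n=P_{K^\circ}h_n+\beta_nAP_Kh_n,\qquad \varepsilon_n=\beta_n\langle AP_Kh_n,P_Kh_n\rangle. \tag{2.10}$$

In the same way, $D_n=D(x_n-z,\beta_n)$, where

$$D(w,\beta)=w-P_K(w-\beta Aw).$$

This function is continuous, and positively homogeneous in $w$. For $\|w\|\le r$ and $\beta\in J$, it vanishes exactly when $z+w\in S$.

**Remark 2.2.** If $S=\{z\}$, compactness gives $\|w\|\le c\|D(w,\beta)\|$ on $\mathbb R^k\times J$. By Lemma 2.2, (2.5) then holds with one constant $M$ for all $\|a\|\le r$ and all admissible parameters, whether or not $z$ is flat.

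**Theorem 2.2.** *Let $z$ be flat, $\|x_0-z\|\le r$ and $x_0-z\in\operatorname{ri}N_S(z)$. Then Algorithm 2.1 satisfies (2.6), with $M$ independent of the admissible parameters. If $S=\{z\}$, the relative interior condition is automatic and $M$ is also independent of $x_0$.*

**Proof.** We have $z=P_Sx_0$, and every $C_n$ is exact by (2.10). By Proposition 2.1(i) it suffices to verify (2.5). For $S=\{z\}$ this is Remark 2.2.

In general, put $N=N_S(z)$. Exactness and $S\subseteq C_n$ give $v_n\in N$, so $u_n\in N$ by (2.2). In view of (2.1), the vector $x_n-z=a-u_n$ belongs to the closed cone

$$E=\{w\in\operatorname{span}N:\langle a,w\rangle\ge0\}.$$

Suppose that $w\in E$, $\|w\|=r$ and $D(w,\beta)=0$ for some $\beta\in J$. Then $z+w\in S$, so $\langle w,\cdot\rangle\le0$ on $N$. This functional is nonnegative at $a\in\operatorname{ri}N$, so it vanishes on $N$. Thus $w=0$, a contradiction. By compactness, $\|w\|\le c\|D(w,\beta)\|$ on $E\times J$, and Lemma 2.2 gives (2.5). □

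We now prove that flatness is necessary.

**Theorem 2.3.** *Suppose that $S=\{z\}$, that $z$ is not flat, and that $A$ is not a multiple of the identity. There is an open set $U$ with $z\in\overline U$ such that the following hold for every $x_0\in U$.*

*(i) Every finite list of admissible parameters has an admissible continuation, with $\alpha_n>0$, for which $\|x_n-z\|\asymp1/n$.*

*(ii) If $\alpha_n=0$ and the $\beta_n$ are independent and uniformly distributed on $J$, then almost surely $\limsup_n n^5\|x_n-z\|=\infty$.*

*If $C$ has nonempty interior, then $U\cap C$ contains points arbitrarily close to $z$.*

**Proof.** *Step 1. The normals of exact half-spaces lie in a cone other than $\mathbb R^k$.* By monotonicity,

$$V:=\{w:\langle Aw,w\rangle=0\}=\ker(A+A^T).$$

Let $G=K^\circ+A(K\cap V)$, a polyhedral cone. By (2.10), $\varepsilon_n=0$ implies $v_n\in G$.

We claim that $G\ne\mathbb R^k$. Suppose otherwise, and choose $w_0\in K\setminus V$. Write $-Aw_0=\nu+Aw_1$ with $\nu\in K^\circ$ and $w_1\in K\cap V$. Then $p=w_0+w_1\in K\setminus\{0\}$ and $Ap=-\nu$. For $w\in K\cap V$ we have $Aw=-A^Tw$, so

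$$\langle p,Aw\rangle=-\langle Ap,w\rangle=\langle\nu,w\rangle\le0 .$$

Also $\langle p,\cdot\rangle\le0$ on $K^\circ$. Hence $p\in G^\circ=\{0\}$, a contradiction. We may therefore fix a unit vector $d\in G^\circ\subseteq K$.

*Step 2. The set $U$.* Let $\mathcal W$ be the finite family of linear spans of the nonempty faces of $K$. Let $Z$ be the union of the real eigenspaces of $A$ and the subspaces $W^\perp$ with $\{0\}\ne W\in\mathcal W$. This is a finite union of proper subspaces. With $M$ from Remark 2.2, put

$$U=\Big\{z+a:\ 0<\|a\|<r,\ \ a\notin Z,\ \ \Big\|\frac a{\|a\|}-d\Big\|<M^{-1/2}\Big\}.$$

This set is open and $z\in\overline U$. Since $d\in T_C(z)$, the last assertion of the theorem follows by approximating $d$ from the interior of $T_C(z)$.

Let $x_0\in U$. We show that, for all admissible parameters,

$$\sigma_n>0,\quad n\ge2. \tag{2.11}$$

First, $\sigma_n=0$ implies $u_n\in G$. This is true for $u_1=0$. If $\sigma_{n+1}=0$, then $\lambda_n\sigma_n=\mu_n\varepsilon_n=0$, so by induction both $\lambda_nu_n$ and $\mu_nv_n$ lie in $G$. Consequently, $\sigma_n=0$ implies

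$$\|u_n\|^2=\langle u_n,a\rangle\le\big\langle u_n,\,a-\|a\|d\big\rangle,$$

and hence $\|u_n\|<M^{-1/2}\|a\|$. But (2.5) at $n=1$ gives $\|u_n\|\ge\|u_2\|=s_1\ge M^{-1/2}\|a\|$ for $n\ge2$. This proves (2.11). In particular $x_n\ne z$ for all $n$.

*Step 3. Few step sizes give a normal almost parallel to $a$.* If $\alpha_n=0$, then $v_n=v(x_n-z,\beta_n)$, where

$$v(w,\beta)=(I-\beta A)D(w,\beta).$$

For $w\ne0$ and $\beta\in J$ this vector is nonzero, because $D(w,\beta)\ne0$ and $\beta\ell<1$. We claim that there is $c>0$, depending on $a$, such that

$$\operatorname{meas}\{\beta\in J:\operatorname{dist}(a,\mathbb Rv(w,\beta))\le t\}\le c\sqrt t\qquad(w\ne0,\ t>0). \tag{2.12}$$

By homogeneity, let $\|w\|=1$. For every $h$ we have $P_Kh=P_Wh$, where $W$ is the span of the smallest face of $K$ containing $P_Kh$. For $W\in\mathcal W$, let $\Sigma_W$ be the compact set of unit vectors $w$ such that $P_K(w-\beta Aw)=P_W(w-\beta Aw)$ for at least one $\beta\in J$. Put $\xi=w-P_Ww$ and $\eta=P_WAw$. For each such $\beta$,

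$$D(w,\beta)=\xi+\beta\eta\ne0,\qquad v(w,\beta)=\xi+\beta(\eta-A\xi)-\beta^2A\eta. \tag{2.13}$$

Suppose that all three coefficients of this quadratic lie in $\mathbb Ra$. If $W=\{0\}$, then $\eta=0$, $\xi\ne0$ and $\xi,A\xi\in\mathbb Ra$. If $W\ne\{0\}$, then $\xi\in W^\perp\cap\mathbb Ra=\{0\}$, so $\eta\ne0$ and $\eta,A\eta\in\mathbb Ra$. In both cases $a$ is an eigenvector of $A$, contrary to $a\notin Z$.

Let $\pi(\beta)$ be the projection of the quadratic in (2.13) onto $a^\perp$. By compactness, $\pi$ has a coefficient of norm at least $m>0$, uniformly in $w\in\Sigma_W$. If the set $\{\beta\in J:\|\pi(\beta)\|\le t\}$ has measure $\omega>0$, it contains three points at mutual distances at least $\omega/3$. Lagrange interpolation at these points gives $m\le c_Jt/\omega^2$, with $c_J$ depending only on $J$. Finally,

$$\operatorname{dist}(a,\mathbb Rv)=\|a\|\,\|P_{a^\perp}v\|/\|v\|,$$

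and $v(w,\beta)$ is bounded for $\|w\|=1$ and $\beta\in J$. Summing over $\mathcal W$ proves (2.12).

*Step 4. Conclusion.* For (i), fix $\delta>0$ with $c\sqrt\delta<\overline\beta-\underline\beta$. At each remaining step, (2.12) provides $\beta_n\in J$ with $\operatorname{dist}(a,\mathbb Rv(x_n-z,\beta_n))>\delta$. By continuity, $\operatorname{dist}(a,\mathbb Rv_n)>\delta$ for a sufficiently small $\alpha_n>0$. Now (2.11), Remark 2.2 and Proposition 2.1(ii) give $e_n\asymp1/n$.

For (ii), note that $x_n$ depends only on $\beta_1,\dots,\beta_{n-1}$. By (2.12) and the Borel–Cantelli lemma, almost surely $\operatorname{dist}(a,\mathbb Rv_n)>n^{-3}$ for all large $n$. On this event, suppose that $e_n=O(n^{-5})$. Then $s_n=O(n^{-5})$ and $\operatorname{dist}(u_n,\mathbb Rv_n)\ge n^{-3}-e_n$, so (2.3) gives $\lambda_n=1+O(n^{-2})$. By (2.2) and (2.11), $\liminf\sigma_n>0$. This contradicts $\sigma_n\le\|a\|e_n$. □

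**Corollary 2.1.** *Let $C\subseteq\mathbb R^k$ be a polyhedron, let $Fx=Ax+b$ be monotone with $A$ not a multiple of the identity, and let $S=\{z\}$. Algorithm 2.1 converges R-linearly from every point of some neighborhood of $z$, for all admissible parameters, if and only if $z$ is flat.*

**Remark 2.3.** The restriction on $A$ cannot be dropped. If $C=\mathbb R^k$ and $A=I$, the solution is not flat, but the iterates move monotonically along the segment $[x_0,z]$. Then $s_n=e_n-e_{n+1}$, and (2.5) gives $e_{n+1}\le e_n\le\sqrt M(e_{n-1}-e_{n+1})$, which is a linear rate.

## 3. Comparisons and examples

We first compare Algorithm 2.1 with the method of Nadezhkina and Takahashi [10]. For $C=H$ it takes the following form.

**Algorithm 3.1.** Put $x_1=x_0$. For $n\ge1$, compute

$$t_n=x_n-\beta_nF(x_n-\beta_nFx_n),\qquad C_n=\{w:\|t_n-w\|\le\|x_n-w\|\},$$

and obtain $x_{n+1}$ from (1.2).

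**Theorem 3.1.** *Let $C=H=\mathbb R^k$ and $Fx=A(x-z)$, where $A$ is skew and invertible. Let $0<\underline\beta<\overline\beta<1/\|A\|$. For every $x_0\ne z$ there are step sizes $\beta_n\in\{\underline\beta,\overline\beta\}$ for which Algorithm 3.1 has $\|x_n-z\|\asymp1/n$. With the same step sizes and any bounded nonnegative inertia, Algorithm 2.1 converges linearly.*

**Proof.** The last assertion is Theorem 2.1(i). For Algorithm 3.1, put $w=x_n-z$. We may take $v_n=\beta_nAw-\beta_n^2A^2w$ and $p_n=x_n-v_n/2$. Since $Aw\perp A^2w$, for $w\ne0$ we get

$$\varepsilon_n=\tfrac12\big(\beta_n^2\|Aw\|^2-\beta_n^4\|A^2w\|^2\big)>0,\qquad s_n\ge\operatorname{dist}(x_n,C_n)=\tfrac12\|v_n\|\ge\tfrac12\underline\beta\|Aw\|.$$

So the sequence is hybrid and satisfies (2.5). By Lemma 2.1, $x_n\ne z$ implies $\mu_n>0$, hence $\sigma_{n+1}>0$ and $x_{n+1}\ne z$.

For $w\ne0$, the vectors $Aw-\underline\beta A^2w$ and $Aw-\overline\beta A^2w$ are nonzero. They cannot both lie in $\mathbb Ra$, since $A$ has no real eigenvector. By compactness there is $\delta>0$ such that, at each step, one of the two step sizes gives $\operatorname{dist}(a,\mathbb Rv_n)\ge\delta$. Apply Proposition 2.1(ii). □

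At a given point, the half-spaces of Algorithm 3.1 and of Algorithm 2.1 with $\alpha_n=0$ have the same normal. A parallel shift is the only difference between them.

Next we allow arbitrary starting points, and take $F$ constant. For a polyhedron $C\subseteq\mathbb R^k$, the hypothesis below says that $z$ is the unique solution of a linear program.

**Theorem 3.2.** *Let $F\equiv b$ on a real Hilbert space, and let $z\in C$ satisfy $-b\in\operatorname{int}N_C(z)$. For every $x_0$ and all admissible parameters, Algorithm 2.1 behaves in one of two ways.*

*(i) $x_n=z$ for some $n$.*

*(ii) There are orthonormal vectors $f_0,f_1$ and numbers $c_0,c_1>0$ such that $x_0-z=c_0f_0+c_1f_1$ and*

$$\lim_{n\text{ even}}n(x_n-z)=\frac{2c_0c_1^2}{c_0^2+c_1^2}\,f_0,\qquad\lim_{n\text{ odd}}n(x_n-z)=\frac{2c_0^2c_1}{c_0^2+c_1^2}\,f_1 .$$

**Proof.** Translate so that $z=0$. Here $v_n=D_n=x_n-z_n$, which tends to zero by Lemma 2.2. Since $D_n/\beta_n-b\in N_C(z_n)$, (2.9) gives

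$$\rho\|z_n\|\le\langle b,z_n\rangle\le\|D_n\|\,\|z_n\|/\beta_n .$$

So there is $N$ such that $z_n=0$, $v_n=x_n$ and $\varepsilon_n=0$ for $n\ge N$. In particular, $x_n\to0$.

Suppose that (i) fails, and let $n\ge N$. Then $x_n\notin C_n$, and Lemma 2.1 gives $x_{n+1}\perp x_n$ and $x_{n+1}\in\operatorname{span}\{a,x_n\}$. All these iterates thus lie in one plane containing $a$, alternately on two orthogonal lines. By (2.1), $m_n:=\langle a,x_n\rangle>0$. Hence $x_n=e_nf_i$ for $i=n\bmod2$, where $f_0,f_1$ are orthonormal and $a=c_0f_0+c_1f_1$ with $c_0,c_1>0$.

For large $n$ we have $\sigma_n=e_n(c_i-e_n)>0$, so $\lambda_n>0$ by (2.2). The relation $\langle a-x_n,x_{n+1}-x_n\rangle=0$ then reads

$$m_{n+1}=m_n-m_n^2/c_i^2,\qquad i=n\bmod 2. \tag{3.1}$$

As $m_n\to0$, it follows that $1/m_{n+2}-1/m_n\to c_0^{-2}+c_1^{-2}$. Thus $nm_n\to2c_0^2c_1^2/(c_0^2+c_1^2)$, and $e_n=m_n/c_i$ gives (ii). □

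**Example 3.1.** Let $C=\mathbb R^2_+$, $F\equiv(2,2)$ and $\beta_n=1/2$, with any admissible inertia. The unique solution $z=0$ is flat, and $z_n$ is the positive part of $x_n-(1,1)$. If $x_0\in[0,1]^2$, then $x_2=0$.

Now let $x_0=(c_0,c_1)=(1+p,t)$, where $0<t<1$ and $0<p<t^2$. Let $f_0,f_1$ be the standard basis. Then $x_2=z_1=pf_0$. Define $m_2=pc_0$ and continue by (3.1). We get $m_3=p$, and $0<m_n\le p<t^2$ for all $n\ge3$.

We claim that $x_n=(m_n/c_i)f_i$ for $n\ge2$, where $i=n\bmod2$. Assume this for some $n$. Since $m_n/c_i<1$, we have $z_n=0$ and $v_n=x_n$. Put $j=1-i$ and $x'=(m_{n+1}/c_j)f_j$. By (3.1), $x'$ lies on the boundaries of both $C_n$ and $Q_n$. Moreover,

$$x_0-x'=\lambda(x_0-x_n)+\mu x_n,\qquad\lambda=1-\frac{m_{n+1}}{c_j^2}\in(0,1),\quad\mu=\lambda+\frac{(1-\lambda)c_i}{e_n}>0 .$$

Lemma 1.1 gives $x_{n+1}=x'$, which proves the claim.

So case (ii) of Theorem 3.2 occurs, with a constant step size, on an open set of feasible starting points. Only the first half-space $C_1$ is inexact. Its slack survives in $Q_n$ and forces the rate $1/n$. In particular, Theorems 2.1(ii) and 2.2 do not extend to all starting points.

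**Remark 3.1.** Once $x_n\to z$ is known, the proof of Theorem 3.2 uses only that $z_n=z$ and $v_n=x_n-z$ for large $n$. It therefore applies to the exact hybrid proximal method of [13], with resolvent step sizes bounded away from zero, for any maximal monotone $T$ with $0\in\operatorname{int}Tz$. Under this condition the ordinary proximal point method terminates finitely [12]. Example 3.1, with $T=F+N_C$, shows that the hybrid step can destroy finite termination.

**Example 3.2.** The affine test problems of [9, Example 3.1] are posed on a box and satisfy $\langle Aw,w\rangle>0$ for $w\ne0$. Their solution is flat exactly when $K=\{0\}$, that is, when $z$ is a vertex of the box and no component of $Fz$ vanishes. In that case Theorem 2.2 gives a linear rate from nearby points. In every other case with non-scalar $A$, Theorem 2.3 applies.

Strong monotonicity can thus be harmful to this algorithm. An unconstrained problem in $\mathbb R^k$ with an invertible skew matrix falls under Theorem 2.1(i). After an arbitrarily small positive multiple of the identity is added to the matrix, it falls under Theorem 2.3.

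## References

[1] M. Marques Alves, J.E. Navarro Caballero, M. Geremia and R.T. Marcavillaca, *A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities*, arXiv:2407.03485, 2024.

[2] H.H. Bauschke and P.L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., 2001, 26, 248–264.

[3] M.D. Canon and C.D. Cullum, *A tight upper bound on the rate of convergence of Frank–Wolfe algorithm*, SIAM J. Control, 1968, 6, 509–516.

[4] R.W. Cottle and J.C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl., 1992, 75, 281–295.

[5] M. Epelman and R.M. Freund, *Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system*, Math. Program., 2000, 88, 451–485.

[6] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vol. I, Springer, New York, 2003.

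[7] J. Guélat and P. Marcotte, *Some comments on Wolfe's 'away step'*, Math. Program., 1986, 35, 110–119.

[8] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[9] L. Liu and X. Qin, *On the strong convergence of a projection-based algorithm in Hilbert spaces*, J. Appl. Anal. Comput., 2020, 10, 104–117.

[10] N. Nadezhkina and W. Takahashi, *Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings*, SIAM J. Optim., 2006, 16, 1230–1241.

[11] C.H.J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv:1506.08247, 2015.

[12] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 1976, 14, 877–898.

[13] M.V. Solodov and B.F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program., 2000, 87, 189–202.

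[14] P. Tseng, *On linear convergence of iterative methods for the variational inequality problem*, J. Comput. Appl. Math., 1995, 60, 237–252.
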